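# How Many Colluders Are Too Many? A Square-Root Barrier for Asynchronous Reliable Broadcast with Per-Message Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hearsay, the monetary system of Georghiades, Streit and Garg, uses a reliable broadcast protocol designed to tolerate $t<N/3$ Byzantine agents and to deter any single rational agent from skipping costly messages. Its authors ask what can be guaranteed against coalitions. We study this question when the network is asynchronous, broadcast must be correct with probability one, and every message has the same cost regardless of length. A protocol is $k$-resilient if, under every schedule, no group of at most $k$ agents can raise its total utility while the others follow the protocol.

We prove that 4-resilience forces $N\ge (t+2)(t+5)/6$, whatever rewards and punishments are computed from the agents' outputs. Both the number four and the exponent are optimal for a single broadcast with ideal signatures that cannot be delegated and that travel only in costly messages. In that setting we construct protocols that are 2-resilient for $N\ge 3t+1$, 3-resilient for $N\ge 8t+7$, and $k$-resilient for $N\ge Ck^8t^2$, with $C$ an absolute constant. The best fault tolerance is therefore $\Theta(N)$ for $k\le3$ and $\Theta(\sqrt N)$ for every fixed $k\ge4$.

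## 1 Introduction

A distributed payment system can run on reliable broadcast instead of consensus [11]. Reliable broadcast survives faults by sending redundant messages, and selfish agents would rather not pay for them. Work on selfish behavior in such protocols falls into three groups.

The first group allows coalitions and treats messages as free. Collusion is then inexpensive to defend against. For example, $N>4k+4t$ agents suffice to implement a mediator asynchronously against $k$ rational colluders and $t$ Byzantine agents [1].

The second group charges for messages and considers one deviating agent at a time. Hearsay [10] belongs here. Its Rational Reliable Broadcast (RRB) combines Bracha's protocol [4] with retaliation against agents who fall silent, and it relies on transaction fees to make participation worthwhile. Its authors propose $k$-resilient equilibria as the next step.

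The third group both charges for messages and allows coalitions [9, 16]. Colluders can now economize on the traffic among themselves. Suppose that $a$ and $a'$ must each send a message to both $j$ and $j'$. They can send everything to $j$, who passes on the part meant for $j'$. Three messages do the work of four, and under a suitable schedule nobody else can tell.

In this work we show that this saving is unavoidable once $t$ exceeds a constant multiple of $\sqrt N$. Throughout, correctness holds with probability one, costs are per message, and resilience concerns a coalition's total utility under every schedule when everyone else follows the protocol. Our contributions are:

- **A lower bound.** Every 4-resilient protocol has $N\ge(t+2)(t+5)/6$. The protocol may use randomness, clocks and trusted setup, and rewards may depend on every agent's complete reported history. The colluders share no keys and use no side channel.
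- **Linear fault tolerance for smaller coalitions.** We give a 2-resilient protocol for $N\ge3t+1$ and a 3-resilient protocol for $N\ge8t+7$.
- **A matching protocol for larger coalitions.** For $N\ge Ck^8t^2$ we give a $k$-resilient protocol that sends fewer than $2N$ messages.

The three protocols perform a single broadcast and assume ideal, non-delegable signatures (Assumption 1).

Section 2 reviews related work and Section 3 gives the model. Section 4 proves the lower bound and applies it to Hearsay. Section 5 describes the protocols and proves that they tolerate faults, and Section 6 proves that they resist coalitions. Section 7 discusses what remains open.

## 2 Related Work

Resilient equilibria were introduced to distributed computing by Abraham et al. [2]. We follow [1] in requiring equilibrium under every schedule. In these papers, and in TRAP and SNARE [13, 14], where coalitions profit from causing disagreement, the number of agents needed is linear in $k+t$. We show that a positive message cost, however small, makes it quadratic in $t$.

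Hearsay builds on the BAR model [3]. With costly messages, one cannot expect following the protocol to be a best response to every pattern of faults [6, 17], since writing to an agent known to have crashed is wasteful. We therefore treat fault tolerance and resilience as separate requirements.

The closest work on collusion is that of Vilaça, Denysyuk and Rodrigues [16] and of Fassman, Kelkar, Marsh and Wu [9]. The former study asynchronous data transfer under a weaker solution concept that permits harmless deviations inside a coalition. The latter prove that no nontrivial transcript-based bandwidth fee mechanism resists two validators who share signing keys, and they ask what non-delegable receipts would make possible. For reliable broadcast with per-message costs, we find that such receipts can defeat coalitions of any fixed size. A second obstruction, unrelated to keys, limits the fault tolerance from size four onward.

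Several of our ingredients are borrowed. Lemma 4.3 adapts the isolation argument of Dolev and Reischuk [8]. Constantinescu, Dufay, Paramonov and Wattenhofer [7] already prove an $\Omega(t^2)$ message bound for fault-free asynchronous executions of agreement. Our count of four-cycles is in the style of Kővári, Sós and Turán [12]. Payment against receipts appears in Sprite [18], and certificates made of signed votes appear in Rampart [15].

Our third protocol follows the outline of the quorum-to-all broadcast of [7]: a small group certifies the value, collects acknowledgments, and contacts those who have not acknowledged. Their protocol uses $O((N+t^2)\log N)$ words. We must remove the logarithm from the message count, at the price of long messages, and eliminate all short cycles from the communication graph.

## 3 Model

There are $N$ agents, and $1\le t<N/3$. An initiator $p^*$ has an input from a finite set of at least two values. Distinct agents communicate over private, authenticated, reliable channels.

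Time proceeds in steps. In each step an agent sees the senders and contents of the arriving messages, computes, sends messages, and may write on its *output tape*. Deliveries are written on this tape. A *schedule* assigns a finite positive delay to each triple of sender, recipient and sending time. The protocol knows no bound on delays. It may use the clock, randomness, and a trusted setup independent of the input.

**Definition 3.1 (Tolerance).** A protocol is *$t$-tolerant* if, for every input, schedule and behavior of at most $t$ Byzantine agents, the remaining *correct* agents satisfy the following with probability one.

- **Validity.** A correct initiator eventually delivers its input.
- **Agreement.** If one correct agent delivers $v$, every correct agent eventually delivers $v$.
- **Integrity.** A correct agent delivers at most once, and it delivers only the input if the initiator is correct.

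Sending a message costs $c>0$, whatever its length. A *reward rule* assigns each agent a payment, possibly negative, as a function of the input, the schedule and all output tapes. Writing is free, so this includes an auditor who asks every agent for its entire timed history. The rule cannot observe the channels themselves. An agent's utility is its reward minus its sending costs. We require both to have finite expectation when everyone follows the protocol.

**Definition 3.2 (Resilience).** A protocol with a reward rule is *$k$-resilient* if, for every input and schedule, no set $K$ of at most $k$ agents can increase the sum of its members' expected utilities by deviating while everyone outside $K$ follows the protocol.

We sum utilities because agents who share a currency can divide a gain so that each is better off.

Our protocols use the following assumption. The lower bound holds with or without it.

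**Assumption 1.** Signatures are ideal symbolic objects. Only agent $i$ can sign in the name of $i$, except that Byzantine agents may sign for one another. An agent can send, write or countersign a signature only if it created that signature or received a message containing it.

In particular, rational colluders keep their keys, which in a monetary system control their accounts, and they have no free channel for signatures.

## 4 The Pooling Lower Bound

**Theorem 4.1.** *If a $t$-tolerant protocol is 4-resilient under some reward rule, then*
$$N\ge \frac{(t+2)(t+5)}{6}.$$

The proof has two parts. A coalition can invisibly pool messages that are waiting for slow agents, and fault tolerance forces many messages to wait.

Fix an input and a set $B$ of $b$ agents, where $1\le b\le t$ and $p^*\notin B$. Let $E_B$ be the random execution with unit delays in which everyone follows the protocol, except that the members of $B$ discard all incoming messages. For $j\in B$, let $S_j$ be the set of agents outside $B$ that ever send to $j$ in $E_B$.

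### 4.1 Deviation Description

Choose a nonempty set $I$ disjoint from $B$, a set $J\subseteq B$, an agent $h\in J$ and a time $T$. Define a schedule $\sigma$ under which a message sent at time $\tau$ arrives at time

- $\tau+1$, if its recipient is outside $B$;
- $\max(\tau+1,T+1)$, if its recipient is $h$;
- $\max(\tau+1,T+2)$, if its recipient is in $B\setminus\{h\}$.

If everyone follows the protocol under $\sigma$, the agents' actions through time $T$ are those of $E_B$.

In the *pooling deviation*, each member of $I\cup J$ runs a copy of its prescribed program and does what the copy says, with three changes.

1. Through time $T$, members of $I$ withhold all messages addressed to $J$.
2. At time $T$, each member of $I$ that withheld anything sends one marked parcel containing all of it. If the contents have a single addressee, the parcel goes to that agent. Otherwise it goes to $h$.
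3. At time $T+1$, agent $h$ sends one marked parcel to each other member of $J$ for which it holds contents.

Each member of $J$ hands the contents addressed to it to its copy on arrival, labeled with their original senders.

**Lemma 4.2.** *Fix the schedule $\sigma$, all randomness, and any behavior of the agents outside $I\cup J$. Pooling changes no outsider's view and no output tape. If $w$ messages are withheld, they are replaced by at most $|I|+|J|-1$ parcels, and all other messages are unchanged. If $|J|\le2$, there are also at most $w$ parcels.*

*Proof.* Without the deviation, a withheld message would arrive at time $T+1$ if addressed to $h$, and at time $T+2$ otherwise. With the deviation, it reaches the addressee's copy at exactly that time, whether it travels directly or through $h$. By induction on time, every copy and every outsider has the same view in the two executions. They therefore produce the same messages and outputs.

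The members of $I$ send at most $|I|$ parcels, and $h$ sends at most $|J|-1$. Each parcel from $I$ replaces at least one message. If $|J|\le2$, then $h$ sends at most one parcel, and only when some parcel from $I$ replaced at least two messages. ∎

### 4.2 Proof of the Lower Bound

**Lemma 4.3.** *In a $t$-tolerant protocol, with probability one, $|S_j|\ge t-b+2$ for every $j\in B$.*

*Proof.* First, with probability one, an agent $j\ne p^*$ does not deliver before receiving a message. Otherwise it would, with positive probability, deliver some fixed value $v$ by some fixed time $\tau$ having received nothing. This behavior is independent of the input. An input other than $v$, with all delays exceeding $\tau$, would then violate Integrity.

In $E_B$ we may regard $B$ as Byzantine, so with probability one everyone outside $B$ delivers. Suppose the lemma fails. Then there are $j\in B$ and a fixed set $S$ with $|S|\le t-b+1$ such that $S_j=S$ with positive probability.

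Consider a second execution with the same randomness and unit delays. Its Byzantine set is $S\cup(B\setminus\{j\})$, which has size at most $t$. These agents run the same programs as in $E_B$ but omit their messages to $j$. Agent $j$ is correct.

On the event $S_j=S$, induction on time shows that $j$ receives nothing and that every agent's program has the same state as in $E_B$. Since $|S\cup B|\le t+1<N$, some correct agent outside $S\cup B$ delivers. Agent $j$ never does, which contradicts Agreement. ∎

*Proof of Theorem 4.1.* For $t=1$ the bound follows from $N>3t$. For $t\ge2$ set $b=\lfloor(t+5)/3\rfloor\le t$. Consider an outcome of $E_B$ satisfying Lemma 4.3. If every two of the sets $S_j$ share at most one agent, inclusion–exclusion gives
$$N\ \ge\ b+b(t-b+2)-\binom b2\ =\ \frac{3b\,(2t+7-3b)}{6}\ \ge\ \frac{(t+2)(t+5)}6 .$$
The last inequality holds because $t+2\le3b\le t+5$.

Suppose $N$ is smaller than this. Then with probability one, two of the sets $S_j$ share two agents. There are only countably many choices of agents and times. Hence there are fixed distinct $a,a'\notin B$, fixed distinct $j,j'\in B$ and a fixed $T$ such that, with positive probability, both $a$ and $a'$ send to both $j$ and $j'$ by time $T$.

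Apply Lemma 4.2 with $I=\{a,a'\}$, $J=\{j,j'\}$ and $h=j$. Rewards are unchanged and the coalition's cost never increases. With positive probability, at least four messages are replaced by three. Thus the protocol is not 4-resilient. ∎

### 4.3 Implications of Theorem 4.1

At Hearsay's fault bound $t=\lceil N/3\rceil-1$ we have $N\le3t+3$. This is less than $(t+2)(t+5)/6$ once $t\ge12$.

**Corollary 4.4.** *For $N\ge37$, no protocol tolerating $\lceil N/3\rceil-1$ Byzantine agents is 4-resilient under any reward rule.*

Larger coalitions save more than an occasional message. When $t=\Omega(N)$, their gain grows quadratically with their size.

**Corollary 4.5.** *For every $t$-tolerant protocol, reward rule and even $k$ with $2\le k\le t$, there is a schedule under which some $k$ agents gain at least $\left(\frac{k^2t}{8N}-k\right)c$ in expectation.*

*Proof.* Take $b=\lceil t/2\rceil$, so that $|S_j|>t/2$ with probability one. For large enough $T$, the expected number of pairs $(i,j)$ with $i\notin B$, $j\in B$ and a message from $i$ to $j$ by time $T$ is at least $bt/2$. Choose $I$ outside $B$ and $J$ inside $B$ uniformly, each of size $k/2$. Each pair lies in $I\times J$ with probability at least $k^2/(4bN)$. Some fixed choice therefore has $\mathbb E[w]\ge k^2t/(8N)$, and Lemma 4.2 applies. ∎

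**Remark 4.6.** Hearsay deters deviation through retaliation and the fear that Byzantine agents will leave a quorum short. Neither affects pooling, because Lemma 4.2 holds for every behavior of the outsiders. Under $\sigma$ the four colluders never lose, and they gain under any belief that gives positive probability to the absence of faults.

RRB itself already fails for pairs. On its first sequence number it runs Bracha's protocol, so for $B=\{j\}$ every other agent sends $j$ both an *echo* and a *ready*. Pooling replaces these by one parcel, whatever the fee.

## 5 The Postal Protocols

We describe three deterministic protocols, called *Pair*, *Ring* and *Relay*. They share a reward rule that pays for each message against a receipt.

### 5.1 Stamps and Fees

Each protocol has a fixed set of *slots*. A slot has one sender and a set of permitted recipients, which is a single agent unless stated otherwise. A correct agent uses each of its slots at most once and sends no other messages.

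Each message carries a *stamp*, which is the sender's signature on the names of the slot and the recipient. The recipient checks the sender, stamp and format, and ignores malformed messages. It writes the stamp on its tape, one stamp per message. Apart from stamps, messages contain only values, agent names and signatures on statements of fixed form. A correct agent never passes on a received stamp, with one exception in Pair described below.

A slot is *paid* if a permitted recipient has written a stamp for that slot naming itself. Fix $\rho>c$ and $\epsilon\ge0$. The *postage rule* gives each agent $\rho$ for each of its paid slots, plus $\epsilon$ if all agents deliver the input. The total payment is bounded, so it can be funded by a fixed advance fee whose unclaimed part is destroyed.

### 5.2 Protocol Description: Pair and Ring

In both protocols the initiator delivers its input immediately. A *vote* for $v$ is a signature on $(\mathit{vote},v)$. A voter votes once, for the first proposal it receives from the initiator, even if it has already delivered.

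**Pair ($N\ge3t+1$).** A certificate consists of $N-t$ votes for one value.

1. The initiator votes for its input and proposes it to everyone else. They return their votes.
2. Once the initiator holds a certificate and the vote of $i$, it sends the certificate to $i$.
3. When a non-initiator first holds a certificate, it delivers the value and sends the certificate to every other non-initiator.

There are three slots between $p^*$ and each $i$, and their stamps are nested. The vote's stamp also signs the proposal's stamp, and the certificate's stamp also signs the vote's stamp.

**Ring ($N\ge8t+7$).** Partition the non-initiators into layers $V_0,\dots,V_5$, indexed modulo 6. Layer $V_0$ has $3t+1$ agents and every other layer has at least $t+1$. A certificate consists of $2t+1$ votes from $V_0$ for one value.

1. The initiator proposes its input to $V_0$.
2. Each agent of $V_0$ sends its vote to all of $V_3$.
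3. When an agent of $V_i$ first receives or assembles a certificate, it delivers the value and sends the certificate to all of $V_{i+1}$.

### 5.3 Protocol Description: Relay

To resist larger coalitions we need a communication graph without short cycles. A fixed graph is too expensive: it needs minimum degree greater than $t$, and avoiding cycles of length at most $k$ then takes $t^{\Omega(k)}$ vertices. Relay instead identifies a small set of agents who may have missed the value and sends $t+1$ copies to each of them.

**Parameters.** Set $D=1620$ and $L=163k^2$. By Bertrand's postulate, choose a prime $q$ with $Lq^4\le N\le16Lq^4$. If $N\ge Ck^8t^2$ for a sufficiently large absolute constant $C$, then
$$q\ge D^2\qquad\text{and}\qquad q^2\ge16DL(k+1)(t+1).\tag{1}$$
In particular $t\le q^2/4$.

**Nodes.** Partition the agents into $q^4$ *cells*, each with between $L$ and $16L$ members. Arrange each cell as a path from a *head* to a *tail*. Besides the cells and the initiator, there are three kinds of logical nodes:

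- $q^2$ *hubs*, indexed by the points of $\mathbb F_q^2$;
- $q^3$ *gates*, indexed by the polynomials over $\mathbb F_q$ of degree at most two;
- $t+1$ *managers*.

Gate $f$ is *adjacent* to the $q$ hubs $(x,f(x))$. Cells are made adjacent to gates using the following lemma, which is proved in Appendix A.

**Lemma 5.1.** *(a) For every set $S$ of at least $q^2/2$ hubs, at most $4q^2$ gates have fewer than $q/4$ adjacent hubs in $S$.*

*(b) Each cell can be made adjacent to between 1 and 16 gates so that, for every integer $1\le\ell\le Dq^2$ and every set $X$ of at most $\ell$ gates, fewer than $\ell$ cells have all their adjacent gates in $X$.*

**Links and spurs.** A *link* is a directed path from one node to another through $2k$ relays of its own. A relay passes on the first well-formed contents it receives from its predecessor. Links enter a cell at its head and leave from its tail. We provide:

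- one link from the initiator to each hub;
- two links from each hub to each other hub;
- one link in each direction for every adjacent hub and gate, and for every adjacent gate and cell;
- one link from each hub to each manager.

A *spur* starts at a manager and passes through $2k$ relays of its own. Its last relay is its *tip*. Each manager has $16DLq^2$ spurs of each *color* in $\mathbb Z_{k+1}$.

By (1), the number of links and spurs is at most $(1+2+2+32+1+1)q^4=39q^4$. The initiator, hubs, gates, managers and relays therefore amount to at most $80kq^4$ roles.

In each cell designate as *ports* the head, the tail and $80k$ other agents, any two at least $2k$ apart along the path. This is possible because $L\ge2k(80k+1)+1$. Assign the roles to distinct ports other than heads and tails, arranging the agents so that $p^*$ has the initiator's role.

Let $G$ be the undirected graph formed by the cell paths, links and spurs. Each of its edges is one slot.

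**Lemma 5.2.** *Every cycle of $G$, and every path of $G$ between distinct tips, has at least $2k$ edges.*

*Proof.* An agent that is not a port has only its two cell edges. So if such a cycle or path uses a cell edge, it contains the whole stretch between two consecutive ports. If it uses no cell edge, it contains a whole link in the case of a cycle, and a whole spur in the case of a path between tips. ∎

Each agent is thus at distance less than $k$ from at most one tip. Give the agent the color of that tip's spur, or color 0 if there is no such tip. Each tip of color $a$ has one further slot, whose permitted recipients are all agents of color $a+1$. The total number of slots is less than $N+39(2k+1)q^4<2N$.

**Execution.** A certificate for $v$ consists of signatures on $(\mathit{ready},v)$ by $2t+1$ hubs. Every agent, whatever its role, delivers when it first holds a certificate.

An *acknowledgment* is an agent's signed statement that it holds a certificate. A set of acknowledgments *covers*

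- a cell, if it includes one from every member;
- a gate, if it covers every adjacent cell;
- a hub, if it covers all but at most $404q$ adjacent gates.

Each action below is taken once, as soon as its condition holds.

1. **Certify.** The initiator sends its signed input to the hubs, which run Bracha's protocol with signed messages. A hub sends all hubs an *echo* of the first value it receives with the initiator's signature. It sends all hubs a single *ready*, for $v$, on holding $q^2-t$ echoes or $t+1$ readies for $v$ from distinct hubs, counting its own.
2. **Spread.** A hub holding a certificate sends it to its gates. A gate receiving one sends it to its cells. The first certificate to reach a cell's head travels along the cell, and each member adds its acknowledgment. The tail sends the result to the cell's gates.
3. **Collect.** A gate holding a certificate and acknowledgments that cover it sends them to its hubs. A hub holding a certificate and acknowledgments that cover it sends them to the managers.
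4. **Finish.** A manager waits for a certificate and acknowledgments covering at least $q^2/2$ hubs. It sends the certificate to every member of every uncovered cell, using for each a separate spur whose tip may address that agent. It uses its remaining spurs to send the certificate to arbitrary permitted recipients.

The next lemma shows that a manager always has enough spurs of each color.

**Lemma 5.3.** *If a set of acknowledgments covers at least $q^2/2$ hubs, the uncovered cells contain at most $16DLq^2$ agents.*

*Proof.* Let $S$ be the set of covered hubs. There are at most $404q^3$ adjacent pairs consisting of a hub in $S$ and an uncovered gate. Hence at most $1616q^2$ uncovered gates have $q/4$ or more adjacent hubs in $S$. By Lemma 5.1(a), at most $1620q^2=Dq^2$ gates are uncovered. Every gate adjacent to an uncovered cell is uncovered, so Lemma 5.1(b) leaves fewer than $Dq^2$ uncovered cells. Each has at most $16L$ members. ∎

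### 5.4 Protocol Properties

**Theorem 5.4.** *Under Assumption 1, Pair, Ring and Relay are $t$-tolerant in their stated ranges of $N$. When everyone follows the protocol, every slot is used and paid.*

We prove tolerance in two lemmas.

**Lemma 5.5.** *Pair and Ring are $t$-tolerant.*

*Proof.* Any two certificates share at least $t+1$ voters, one of whom is correct. So at most one value is certified, and it is the input if the initiator is correct. This gives Integrity, and Validity is immediate.

If the initiator is correct, the correct voters supply a certificate. In Pair the initiator sends it to every correct agent. In Ring a correct member of $V_3$ obtains it.

It remains to show that once a correct non-initiator holds a certificate, all of them obtain one. In Pair it is sent to them directly. In Ring every layer has a correct member, so the certificate reaches all correct members of each successive layer. This gives Agreement. ∎

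**Lemma 5.6.** *Relay is $t$-tolerant.*

*Proof.* Say that a link or spur belongs to the node it leaves, except that a link from the initiator belongs to the hub it enters. A hub, gate, manager or cell is *bad* if one of its own agents is Byzantine, or if a relay on a link or spur belonging to it is Byzantine. Otherwise it is *good*. Everything a good node sends arrives. Each agent has at most one role and lies in one cell, so at most $t$ hubs, $t$ gates, $t$ managers and $2t$ cells are bad.

*Certification.* Two sets of $q^2-t$ hubs share a good hub. The first good hub to send a ready for a given value must have seen such a set of echoes. Hence all readies from good hubs are for one value, which is the input if the initiator is correct. A certificate includes $t+1$ of these readies, so only this value can be certified. This proves Integrity.

If any certificate exists, its $t+1$ good signers cause every good hub to send a ready. If the initiator is correct, the good hubs' echoes have the same effect. In either case every good hub obtains a certificate. For Validity and Agreement, it suffices to show that every correct agent then obtains one.

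*Spreading.* At least $3q^2/4$ hubs are good. By Lemma 5.1(a), all but $4q^2+t\le5q^2$ gates are good and receive a certificate. By Lemma 5.1(b), fewer than $5q^2$ cells have no such gate. Thus all but $5q^2+2t\le6q^2$ cells get a complete set of acknowledgments to all their gates.

*Collecting.* It follows that at most $5q^2+16\cdot6q^2=101q^2$ gates fail to get a covering set to all their hubs. Each gate has $q$ hubs, so at most $q^2/4$ hubs have more than $404q$ failing gates. At least $3q^2/4-t\ge q^2/2$ good hubs therefore send covering sets to the managers.

*Finishing.* Some manager is good, and it reaches Step 4. Every correct agent in a covered cell has acknowledged and so holds a certificate. By Lemma 5.3, this manager sends a certificate to every agent in an uncovered cell. ∎

Finally, suppose everyone follows the protocol. In Pair and Ring, every voter votes and every non-initiator obtains a certificate. In Relay, every hub sends an echo and a ready, every gate and cell receives a certificate, and every gate, hub and manager receives covering acknowledgments. So every slot is used, and its recipient writes the stamp. This completes the proof of Theorem 5.4.

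## 6 Incentive Analysis

**Theorem 6.1.** *Under Assumption 1 and the postage rule, Pair is 2-resilient for $N\ge3t+1$, Ring is 3-resilient for $N\ge8t+7$, and Relay is $k$-resilient for $N\ge Ck^8t^2$.*

The proof shows that a coalition cannot collect postage for more messages than it sends. A *pattern* of a protocol is an undirected multigraph obtained by joining the sender of each slot to one of its permitted recipients. Two parallel edges count as a cycle of length two.

**Lemma 6.2.** *No pattern of Ring has a cycle of length at most 3. No pattern of Relay has a cycle of length at most $k$.*

*Proof.* Ring has one pattern. It has no parallel edges, and every edge joins $V_0\cup V_2\cup V_4$ to its complement.

A pattern of Relay consists of $G$ and one extra edge sent by each tip. Suppose it has a cycle of length at most $k$, containing $m$ extra edges. By Lemma 5.2, $m\ge1$. Deleting the extra edges leaves $m$ disjoint paths of $G$, possibly single vertices. Each has fewer than $k$ edges and so contains at most one tip.

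The senders of the deleted edges are $m$ distinct tips, so each path contains exactly one. Each path therefore joins the recipient of one deleted edge to the sender of the next. If a sender has color $a$, its recipient has color $a+1$. That recipient is at distance less than $k$ from the next sender, which must then also have color $a+1$. Going around the cycle gives $m\equiv0\pmod{k+1}$, contradicting $1\le m\le k$. ∎

**Lemma 6.3.** *Let $K$ have at most 2 members in Pair, 3 in Ring, or $k$ in Relay. In any execution where everyone outside $K$ follows the protocol, the number $P$ of paid slots with senders in $K$ is at most the number $M$ of messages sent by $K$.*

*Proof.* For each of these paid slots, choose a permitted recipient that wrote its stamp. If the recipient is outside $K$, it received a message from the slot's sender, and it writes only one stamp per message. Such slots are therefore no more numerous than the messages from $K$ to outsiders.

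Call the other slots *internal*. Outsiders never transmit the stamp of an internal slot. This holds in Pair as well, where an outsider encloses only stamps of slots to which it is a party. By Assumption 1, each internal stamp reached its recipient through messages within $K$.

In Ring and Relay, Lemma 6.2 shows that the internal slots form a forest on $K$. The endpoints of each forest edge are connected in the graph of messages actually sent within $K$. That graph has no more components than the forest, so it has at least as many edges.

In Pair, two non-initiators have one slot in each direction, and each paid slot requires a message in that direction. If $K=\{p^*,i\}$, let the $\ell$-th of their three slots be the last that is paid. Creating and conveying its nested stamp requires $\ell$ successive messages in alternating directions.

In every case, the internal slots are no more numerous than the messages within $K$. ∎

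*Proof of Theorem 6.1.* Let $s$ be the number of slots with senders in $K$. By Theorem 5.4, following the protocol gives $K$ total utility $|K|\epsilon+(\rho-c)s$ under every schedule. By Lemma 6.3, any deviation gives at most
$$|K|\epsilon+\rho P-cM\ \le\ |K|\epsilon+(\rho-c)P\ \le\ |K|\epsilon+(\rho-c)s. \qquad ∎$$

Since $P\le M$, a coalition that sends fewer messages than prescribed loses strictly. Combining Theorems 4.1, 5.4 and 6.1 gives the threshold.

**Corollary 6.4.** *Fix $k$. Under Assumption 1, the largest $t$ for which a single broadcast among $N$ agents can be both $t$-tolerant and $k$-resilient is $\Theta(N)$ if $k\le3$ and $\Theta(\sqrt N)$ if $k\ge4$.*

For $k\le2$ we reach every $t<N/3$, which is optimal even without incentives [5].

## 7 Discussion and Future Work

In our model, Hearsay's fault bound is compatible with resistance to pairs, and three colluders cost at most a constant factor. Four colluders reduce the fault tolerance to order $\sqrt N$, and no fee restores it. Several questions remain.

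**Repeated broadcasts and settlement.** Pooling leaves every program state unchanged, so later broadcasts give no opportunity to punish it. Our protocols, however, are analyzed only for one broadcast, with rewards read from output tapes. A full monetary system would also have to redeem stamps and prevent pooling across transactions.

**Other costs and beliefs.** Pooling reduces the number of messages but can increase the number of bits, and Relay sends messages containing up to $O(N)$ signatures. Charging by length is therefore a different problem. Our protocols remain correct under Byzantine faults, but we do not claim that following them is optimal for a coalition that knows of such faults.

**Exact thresholds.** We do not know whether 3-resilience is possible at $N=3t+1$. Nor do we know how the required number of agents grows with $k$, beyond the bounds $\Omega(t^2)$ and $O(k^8t^2)$.

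## A Deferred Proofs

*Proof of Lemma 5.1(a).* Choose a gate $f$ uniformly at random. The values $f(x)$, for $x\in\mathbb F_q$, are uniform and pairwise independent. The number $Y$ of hubs in $S$ adjacent to $f$ is thus a sum of $q$ pairwise independent indicators. Its mean is $|S|/q\ge q/2$ and its variance is at most $q/4$. Chebyshev's inequality gives
$$\Pr[Y<q/4]\le\frac{q/4}{(q/4)^2}=\frac4q .$$
There are $q^3$ gates, so at most $4q^2$ have $Y<q/4$. ∎

*Proof of Lemma 5.1(b).* Let each cell choose 16 gates independently and uniformly, with repetition. Since $Dq^2\le q^3$, it suffices to consider sets $X$ of exactly $\ell$ gates. By (1), $\ell/q^3\le D/q\le q^{-1/2}$. The probability that some $\ell$ gates contain all the choices of some $\ell$ cells is at most
$$q^{3\ell}\,q^{4\ell}\,(\ell/q^3)^{16\ell}\le q^{-\ell}.$$
The sum over all $\ell\ge1$ is less than one, so some choice of adjacencies works for every $\ell$ at once. ∎
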